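# Sample Allocation in Multi–Task Learning: Symmetry Breaking and the Cost of Equal Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with a fixed labelling budget must decide how many samples each task receives. For statistically identical tasks, equal shares look like the obvious choice. This paper studies the allocation problem for optimally tuned multi–task least squares in the Gaussian model of Alrashdi, Dhifallah and Sifaou. For well–specified regression we prove, in every dimension, that the error is strictly Schur–concave in the sample sizes as long as none exceeds the dimension. Equal shares are thus the *worst* such allocation, and filling the tasks one at a time is the best. The ratio of the two errors is unbounded, and even a task that gives up all its samples can gain. Under misspecification, we determine the shape of the asymptotically optimal allocation and show that symmetry is restored at a sharp noise threshold. With many tasks, the threshold and the optimal number of tasks to sample are explicit, for both regression and classification.

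## I. Introduction

### A. Motivation

Alrashdi, Dhifallah and Sifaou [1] computed the high–dimensional generalization error of the multi–task formulation of Evgeniou and Pontil [2]. They first treat a *symmetric* formulation, with equal training set sizes, and then a general one with unequal sizes. In both, the sizes are given. Placing the two side by side raises a question: *for a fixed total number of samples, is the symmetric formulation the best one?*

One would expect so. The tasks are exchangeable, samples usually have diminishing returns, and the theory of cluster sampling recommends spreading observations over many clusters [3]. Yet the answer can be negative already for two tasks in the plane with similarity $\rho$ and two noiseless labels. Giving one label to each task, instead of both to one task, multiplies the average error by $1/\sqrt{1-\rho^2}$.

The reason is geometric. Samples from one task measure the same hidden vector, so they can be orthogonalized at no cost. Samples from different tasks cannot. Their directions overlap, which leaves some directions of the shared vector almost unmeasured.

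### B. Summary of Contributions

1. In the well–specified model, moving a sample from a poorer task to a richer task that is not yet fully determined always lowers the tuned error. This holds for every dimension, number of tasks and similarity (Theorem 1). At the interpolation threshold, concentrating the samples can benefit every task at once (Corollary 1).
2. Under misspecification, an optimal allocation gives equal sizes to all sampled tasks except at most one. The number of sampled tasks grows with the noise, and the symmetric allocation is optimal exactly from a threshold on. It never needs more than twice the optimal budget (Theorem 2).
3. With many tasks, the threshold has a closed form, and the factor two is sharp (Theorem 3).
4. In the well–specified model, an all–or–nothing principle holds for an arbitrary similarity matrix (Theorem 4).

All results concern the squared loss and isotropic inputs.

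### C. Related Work

The closest work is that of Cioba et al. [4], who study data allocation for one–step MAML. They show that the uniform allocation is a local extremum when it is nondegenerate. They also show that it is a global minimum *provided* that averaging two sample sizes never increases the loss. Among uniform allocations, they derive an approximately optimal size per task. Theorem 1 proves the reverse of their hypothesis for the tuned formulation of [2]. Sparse allocations also arise in active representation learning [5], but there they reflect differences in relevance between the tasks.

Errors at a *given* allocation are computed in [1], [6], [7]. In particular, the equations (7) below are the learning curve approximation of Ashton and Sollich [6]. We prove the version that we need and do not claim it as new. To our knowledge, the results on the optimal allocation are new.

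Several ingredients have precedents. The benefit of projections that sum to a multiple of the identity is known for fusion frames [8]. The description of two random projections by principal angles is classical; see [9]. Our coupling is in the spirit of a stochastic comparison of complex Wishart matrices whose dimensions have a fixed sum [10]. We also use the equal variable method [11] and a determinantal identity from column subset selection [12].

### D. Notations

Vectors and matrices are bold, $\otimes$ is the Kronecker product, and $\mathbf 1$ is the all–ones vector. For a $kT\times kT$ matrix $\mathbf C$, we write $\mathbf C_{st}$ for its $k\times k$ blocks. A vector $\boldsymbol\lambda$ *majorizes* $\boldsymbol\lambda'$ if $\sum_j f(\lambda_j)\ge\sum_j f(\lambda_j')$ for all convex $f$. In that case, every symmetric strictly convex function is larger at $\boldsymbol\lambda$ than at $\boldsymbol\lambda'$, unless the two vectors agree up to a permutation [13].

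## II. Learning Models

### A. Training Model

We use the model of [1], with $T\ge2$ tasks and $\sigma>0$. The hidden vectors are $\boldsymbol\xi_t=\mathbf v_0+\sigma\mathbf v_t\in\mathbb R^p$, and their similarity is $\rho=1/(1+\sigma^2)$. Task $t$ has $n_t\ge0$ samples, with labels $y_{t,i}=\varphi(\mathbf a_{t,i}^\top\boldsymbol\xi_t)$. The function $\varphi$ is the identity for regression and the sign for classification.

The learner sees only a fixed set of $k\le p$ input coordinates, collected in the $n_t\times k$ matrix $\mathbf B_t$. The model is *well–specified* when $k=p$. We call $\mathbf n=(n_1,\dots,n_T)$ the *allocation* and $N=\sum_tn_t$ the *budget*.

**Assumption 1 (Input/Hidden Vectors).** The inputs $\mathbf a_{t,i}$ are standard Gaussian, the vectors $\mathbf v_0,\dots,\mathbf v_T$ are uniform on the unit sphere, and all are independent.

Assumption 1 is in force except in Section V. The next assumption is used only in asymptotic statements.

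**Assumption 2 (High–dimensional Asymptotics).** As $k\to\infty$ with $T$ fixed, $k/p$ has a positive limit and $n_t/k\to\delta_t\in[0,\infty)$.

In the notation of [1], $\delta_t=1/\kappa_t$. We write $D=\sum_t\delta_t$.

### B. A Multi–Task Learning Algorithm

With $\bar{\mathbf w}=\frac1T\sum_t\mathbf w_t$, the estimates $\widehat{\mathbf w}_t$ minimize

$$\frac1{2k}\sum_t\|\mathbf y_t-\mathbf B_t\mathbf w_t\|^2+\frac{\gamma_1}2\sum_t\|\mathbf w_t\|^2+\frac{\gamma_2}2\sum_t\|\mathbf w_t-\bar{\mathbf w}\|^2. \tag{1}$$

Put $\nu=k/p$ for regression and $\nu=2k/(\pi p)$ for classification. Define the *noise level*

$$\Delta=\frac{1-\nu}{\nu(1-\rho)} \tag{2}$$

and the tuning

$$\gamma_1=\frac{\Delta\sigma^2}{\sigma^2+T},\qquad \gamma_2=\frac{\Delta T}{\sigma^2+T}. \tag{3}$$

When $\Delta=0$, we take the limit of the estimator as $\Delta\downarrow0$ in (3).

Formulation (1) weights all samples equally, as in [2], whereas [1] weights task $t$ by $1/n_t$. The two versions agree when $\Delta=0$. They also agree, after rescaling $\gamma_1$ and $\gamma_2$, when all sampled tasks have the same size.

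### C. Performance Measure

The generalization error of a task is its mean squared error, or its misclassification probability, on a fresh sample. We compare allocations by the average over *all* tasks, including those with no samples.

Let $\mathbf L=\mathbf I_T+\sigma^{-2}\mathbf 1\mathbf 1^\top$, $\mathbf K=\mathbf L\otimes\mathbf I_k$ and $\mathbf B=\mathrm{diag}(\mathbf B_1,\dots,\mathbf B_T)$. Define

$$\mathbf C^\Delta=\Big(\mathbf K^{-1}+\frac{\mathbf B^\top\mathbf B}{k\Delta}\Big)^{-1},\qquad E_{k,t}(\mathbf n)=\frac1k\,\mathbb E\operatorname{tr}\mathbf C^\Delta_{tt}, \tag{4}$$

with $\mathbf C^0=\lim_{\Delta\downarrow0}\mathbf C^\Delta$. We call $E_{k,t}$ the *normalized error* of task $t$.

**Lemma 1 (Optimal Tuning).** *In the regression model, (1) with the tuning (3) minimizes the expected generalization error of every task among all estimators that are linear in the labels. The minimum is*

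$$(1+\sigma^2)(1-\nu)+\sigma^2\nu\,E_{k,t}(\mathbf n). \tag{5}$$

*Proof.* See Appendix A. ∎

In particular, no other tuning or weighting of the tasks does better. If $k=p$ and the vectors $\mathbf v_t$ are instead $\mathcal N(\mathbf 0,\mathbf I/p)$, then (5) is the Bayes risk.

## III. Well–Specified Multi–Task Formulation

This section treats regression with $k=p$, so that $\Delta=0$.

### A. Precise Finite–Size Predictions

**Theorem 1 (Equal Shares Are Worst).** *Let $k$, $T$ and $\sigma>0$ be arbitrary.*

*(a) If $s\ne t$ and $1\le n_s\le n_t\le k-1$, then moving one sample from task $s$ to task $t$ strictly decreases the total error $\sum_jE_{k,j}(\mathbf n)$.*

*(b) Let $N=mk+r\le kT$ with $0\le r<k$. Up to permutation, the unique best allocation is $(k,\dots,k,r,0,\dots,0)$. Among allocations with all $n_t\le k$, the unique worst is the one whose entries differ by at most one.*

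*(c) If $r=0$, no deterministic design of the $N$ inputs gives a smaller error than this best allocation gives with random inputs.*

*Proof.* See Appendices B and C. ∎

The proof starts from an exact formula. Let $\mathbf P_t$ project onto the row space of $\mathbf B_t$, and let $\mathbf S=\sum_t\mathbf P_t$. Then

$$\operatorname{tr}\mathbf C^0=k(T-1)-\operatorname{tr}\mathbf S+(\sigma^2+T)\operatorname{tr}(\sigma^2\mathbf I+\mathbf S)^{-1}. \tag{6}$$

When all $n_t\le k$, the budget fixes $\operatorname{tr}\mathbf S$. The allocation therefore acts only through the spread of the spectrum of $\mathbf S$, and we show that equalizing the ranks increases this spread.

### B. Double Descent Effects

For strongly coupled tasks, the regression experiments in [1] place the double descent peak at $\kappa=T$, that is, at $N=k$. At this budget, equal shares remain expensive even after optimal tuning.

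**Corollary 1 (Every Task Can Gain).** *Let $N=k$, and let $\zeta>1$ solve $\sigma^2\zeta(\zeta-1)=1-1/T$. Under equal shares, $E_{k,t}\to\zeta-1/T$ as $k\to\infty$. Under the allocation $(k,0,\dots,0)$, the first task has error $0$ and every other task has normalized error $1+\rho$. Consequently, in this limit:*

*(a) the ratio of the two total errors is asymptotic to $1/\big(2\sigma\sqrt{1-1/T}\big)$ as $\sigma\to0$;*

*(b) if $\rho>\sqrt3/2$ or $T\rho^3\ge2$, every task is strictly better off when a single task receives all the samples.*

*Proof.* See Appendix E. ∎

## IV. Misspecified Multi–Task Formulation

Unobserved coordinates act as label noise, and orthogonalization amplifies noise. We now determine when this effect restores the symmetry.

### A. Precise Asymptotic Predictions

**Lemma 2 (Asymptotic Errors).** *Let Assumption 2 hold. In (a) and (b), $\mathbf L$ may be any positive definite matrix.*

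*(a) If $\Delta$ has a positive limit, then $k^{-1}\operatorname{tr}\mathbf C^\Delta_{tt}$ converges in probability and in mean to $E_t(\boldsymbol\delta)$, the unique nonnegative solution of*

$$E_t=\big[(\mathbf L^{-1}+\operatorname{diag}\boldsymbol\chi)^{-1}\big]_{tt},\qquad\chi_t=\frac{\delta_t}{\Delta+E_t}. \tag{7}$$

*The sum $\sum_tE_t$ is continuous and strictly decreasing in each $\delta_s$.*

*(b) If $\Delta=0$, then $E_{k,t}$ converges to the limit of this solution as $\Delta\downarrow0$.*

*(c) If $\boldsymbol\delta\neq\mathbf 0$, the classification error of task $t$ under (3) converges in probability to*

$$\frac1\pi\arccos\sqrt{\tfrac{\pi\nu}{2}\big(1-(1-\rho)E_t\big)}. \tag{8}$$

*No fixed $\gamma_1>0$, $\gamma_2\ge0$ that keeps $\|\widehat{\mathbf w}_t\|$ away from zero does better.*

*Proof.* See Appendix D. ∎

For our matrix $\mathbf L$, these equations have an explicit parametrization. Put

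$$x_t=\frac{\chi_t}{1+\chi_t},\qquad q_t=1-x_t,\qquad X=\sum_tx_t,\qquad g=\frac1{\sigma^2+X}.$$

Since $\mathbf L^{-1}=\mathbf I-\mathbf 1\mathbf 1^\top/(\sigma^2+T)$, the Sherman–Morrison formula gives

$$E_t=q_t+gq_t^2,\qquad\delta_t=x_t\Big(1+gq_t+\frac\Delta{q_t}\Big). \tag{9}$$

By uniqueness in (7), the map $\mathbf x\mapsto\boldsymbol\delta$ is a bijection from $[0,1)^T$ onto $[0,\infty)^T$.

### B. Symmetry Breaking

Fix a target $e\in(0,T/(1-\rho))$, where the upper endpoint is the total normalized error without data. We call $\boldsymbol\delta$ *optimal* if it minimizes $D$ subject to $\sum_tE_t\le e$. By Lemma 2(a), the optimal allocations are also those that minimize the regression error at their own budget. The lemma holds along every convergent sequence, so limit points of the finite–size minimizers are optimal as well.

Define $\bar q\in(0,1)$, $u$ and $\Delta_1$ by

$$T\bar q(1+u)=e,\qquad u=\frac{\bar q}{\sigma^2+T(1-\bar q)},\qquad\Delta_1=\frac{u^2(1+Tu)}{1+3u+Tu^2}. \tag{10}$$

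The solution is unique because $\bar q(1+u)$ increases with $\bar q$. The symmetric allocation that meets the target has $q_t=\bar q$ for all $t$.

**Theorem 2 (Optimal Allocation).** *Let $\Delta>0$.*

*(a) Optimal allocations exist. Up to permutation, each has the form $(a,\dots,a,b,0,\dots,0)$ with $0<b\le a$.*

*(b) There is a threshold $\Delta_c\in[\bar q\Delta_1,\Delta_1]$, given by (14) below, such that the symmetric allocation is optimal if and only if $\Delta\ge\Delta_c$. It is the only optimum when $\Delta>\Delta_c$.*

*(c) If $\Delta<\Delta'$, then any optimum for $\Delta$ samples at most as many tasks as any optimum for $\Delta'$.*

*(d) If $D^\star$ is the optimal budget, the symmetric allocation meets the target with budget at most $D^\star+(1-1/T)\min\{1,D^\star\}$.*

*Proof.* See Appendix F. ∎

Part (d) complements Corollary 1. Equal shares can cost an unbounded factor in error, but they cost at most a factor two in samples, and asymptotically at most $k$ extra samples.

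### C. Combining Large Number of Tasks

As in [1], we let $T\to\infty$ after $k\to\infty$, but we keep the total budget $D$ bounded. By (9),

$$\sum_t|E_t-(1+g)|\le(1+2g)X\le(1+2\sigma^{-2})D.$$

Hence the average of any continuous function of $E_t$ is within $o(1)$ of its value at $1+g$. By (5) and (8), the average error is then an increasing function of $g$ alone, for both regression and classification.

Fix a target $g\in(0,\sigma^{-2})$ and put $X=1/g-\sigma^2$. Let $D^\star(g)$ be the infimum of the budgets that achieve $g$ with any finite number of sampled tasks. By (9), the budget needed by equal shares tends to

$$D_{\rm sym}(g)=X(1+g+\Delta).$$

**Theorem 3 (Large Number of Tasks).** *If $\Delta\ge g$, then $D^\star(g)=D_{\rm sym}(g)$. If $0<\Delta<g$, let*

$$m=\frac{X}{1-\sqrt{\Delta/g}}.$$

*Then the infimum is attained, every minimizer samples $\lfloor m\rfloor$ or $\lceil m\rceil$ tasks, and*

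$$X\big(1+2\sqrt{g\Delta}\big)\le D^\star(g)<D_{\rm sym}(g).$$

*The first inequality is an equality exactly when $m$ is an integer.*

*Proof.* See Appendix G. ∎

In terms of the budget, spreading over ever more tasks is optimal exactly when

$$D\ge(1/\Delta-\sigma^2)(1+2\Delta).$$

Thus symmetry breaks at some budget if and only if $\nu(1+\rho)>1$. For regression, this condition reads $k/p>1/(1+\rho)$. For classification with all coordinates observed, it reads $\rho>\pi/2-1$.

To see that the factor two is sharp, take $X<1$ and $\Delta=g(1-X)^2$, so that $m=1$. As $\sigma\to0$ and $X\to1$, we obtain $D^\star\to1$ and $D_{\rm sym}\to2$.

## V. General Multi–Task Formulation

### A. Definitions

We return to regression with $k=p$ and drop exchangeability. The inputs remain independent and standard Gaussian. The hidden vectors are independent of them and satisfy $\mathbb E\,\boldsymbol\xi_s\boldsymbol\xi_t^\top=L_{st}\mathbf I/k$, for an arbitrary $\mathbf L\succ0$. As in Lemma 1, the best linear estimator has expected errors $E_{k,t}(\mathbf n)$, given by (4) with $\Delta=0$.

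For a set $\mathcal A$ of tasks, let

$$L_{t|\mathcal A}=L_{tt}-\mathbf L_{t\mathcal A}\mathbf L_{\mathcal A\mathcal A}^{-1}\mathbf L_{\mathcal At}.$$

This is the error of task $t$ when the tasks in $\mathcal A$ receive $k$ samples each and the others receive none.

### B. Asymptotic Predictions

**Theorem 4 (All–or–Nothing Principle).** *For all task weights $\omega_t\ge0$ and label prices $c_t\ge0$,*

$$\lim_{k\to\infty}\min_{\mathbf n}\sum_t\Big(\omega_tE_{k,t}(\mathbf n)+c_t\frac{n_t}k\Big)=\min_{\mathcal A}\Big(\sum_t\omega_tL_{t|\mathcal A}+\sum_{t\in\mathcal A}c_t\Big).$$

*Proof.* See Appendix H. ∎

So when labels have linear prices, partially labelling a task brings no asymptotic advantage. The remaining choice of $\mathcal A$ is a penalized column subset selection problem for $\mathbf L^{1/2}$.

## VI. Numerical Illustrations

The table evaluates the formulas of Corollary 1. It involves no simulation.

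| $T$ | $\rho$ | Equal shares, each task | Concentrated, average | Concentrated, unsampled task |
|---|---|---|---|---|
| 2 | 0.8 | 1.50 | 0.90 | 1.80 |
| 2 | 0.99 | 7.05 | 0.995 | 1.99 |
| 10 | 0.8 | 2.36 | 1.62 | 1.80 |
| 10 | 0.99 | 9.85 | 1.79 | 1.99 |

The example in the introduction has $T=k=2$ and $\mathbf n=(1,1)$. There, $\mathbf S$ has eigenvalues $1\pm\cos\theta$ with $\theta$ uniform, and integrating (6) gives the stated ratio.

For a misspecified example with many tasks, take $\rho=0.8$, $k/p=80/81$ and $g=1$. Then $\Delta=1/16$ and $m=1$. The optimum gives $1.125k$ samples to a single task, while equal shares need about $1.547k$ samples.

## VII. Conclusion

Identical tasks need not deserve identical training sets. Without noise, every step toward equal shares below the dimension increases the tuned error. With noise, the optimal allocation spreads over more tasks, and it becomes symmetric at a sharp threshold. The corresponding questions for the logistic loss and for anisotropic inputs remain open.

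## Appendix

### A. Proof of Lemma 1

Let $\boldsymbol\theta_t$ be the observed part of $\boldsymbol\xi_t$, and stack these vectors into $\boldsymbol\theta$. Then $\mathbb E\,\boldsymbol\theta\boldsymbol\theta^\top=(\sigma^2/p)\mathbf K$ and $\mathbf y=\mathbf B\boldsymbol\theta+\boldsymbol\varepsilon$. Given $\mathbf B$, the contribution $\boldsymbol\varepsilon$ of the unobserved coordinates is uncorrelated with $\boldsymbol\theta$. Its covariance is

$$(1+\sigma^2)(1-\nu)\mathbf I=(\sigma^2/p)\,k\Delta\,\mathbf I.$$

The best linear predictor of $\boldsymbol\theta$ is therefore $(\mathbf B^\top\mathbf B+k\Delta\mathbf K^{-1})^{-1}\mathbf B^\top\mathbf y$, with error covariance $(\sigma^2/p)\mathbf C^\Delta$. Both expressions are read as limits when $\Delta=0$.

Under (3), we have $\gamma_1\mathbf I+\gamma_2(\mathbf I-\mathbf 1\mathbf 1^\top/T)=\Delta\mathbf L^{-1}$, so this predictor solves (1). The generalization error is $\|\boldsymbol\xi_t\|^2-\|\boldsymbol\theta_t\|^2+\|\boldsymbol\theta_t-\widehat{\mathbf w}_t\|^2$, whose mean is (5). ∎

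### B. Majorization for Random Projections

**Lemma 3 (Rank Transfer).** *Let $1\le b\le a\le k-1$. Let $\mathbf M$ be the sum of the projections onto two independent uniform subspaces of $\mathbb R^k$ of dimensions $a$ and $b$. Define $\mathbf M'$ likewise, with dimensions $a+1$ and $b-1$. There is a coupling under which the spectrum of $\mathbf M$ almost surely majorizes that of $\mathbf M'$.*

*1) Reduction to principal angles.* If $\mathbf U$ and $\mathbf V$ have orthonormal columns, then $\mathbf U\mathbf U^\top+\mathbf V\mathbf V^\top$ has the same nonzero eigenvalues as the Gram matrix of $[\mathbf U\ \mathbf V]$. The eigenvalues of that Gram matrix are ones and the pairs $1\pm s_j$, where the $s_j$ are the singular values of $\mathbf U^\top\mathbf V$.

Thus, up to the same number of zeros, each of the two spectra consists of $a-b$ ones and $b$ pairs. For $\mathbf M'$, we take $s'_b=0$ in the last pair. If $f$ is convex, then $f(1+s)+f(1-s)$ is nondecreasing in $s\ge0$. It therefore suffices to arrange that $s_j\ge s_j'$ for every $j$.

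*2) The coupling.* Start from independent uniform subspaces of dimensions $a$ and $b-1$. By the singular value decomposition, they have orthonormal bases with

$$\mathbf U^\top\mathbf V=\begin{bmatrix}\boldsymbol\Lambda\\\mathbf 0\end{bmatrix},$$

where $\boldsymbol\Lambda$ is diagonal of order $b-1$. Let $\mathbf U_\perp$ and $\mathbf V_\perp$ be orthonormal bases of the orthogonal complements. Put $\boldsymbol\Gamma=\mathbf V^\top\mathbf U_\perp$, so that $\boldsymbol\Gamma\boldsymbol\Gamma^\top=\mathbf I-\boldsymbol\Lambda^2$.

The matrices $\mathbf U^\top\mathbf V_\perp$ and $\mathrm{diag}(\boldsymbol\Gamma,\mathbf I_{a-b+1})$ both have size $a\times(k-b+1)$. Their rows have the same Gram matrix, namely $\mathrm{diag}(\mathbf I-\boldsymbol\Lambda^2,\mathbf I)$. They therefore differ by a right orthogonal factor, and we choose $\mathbf V_\perp$ so that they are equal.

Draw $\mathbf z$ uniformly from the unit sphere of $\mathbb R^{k-b+1}$. Write $\mathbf z=(c\,\mathbf z',\mathbf f)$, where $\mathbf z'$ is a uniform unit vector of $\mathbb R^{k-a}$, $c\ge0$ and $c^2+\|\mathbf f\|^2=1$. Appending $\mathbf V_\perp\mathbf z$ to $\mathbf V$ yields an independent uniform pair of dimensions $(a,b)$. Appending $\mathbf U_\perp\mathbf z'$ to $\mathbf U$ instead yields one of dimensions $(a+1,b-1)$.

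*3) Comparison.* Put $\mathbf h=\boldsymbol\Gamma\mathbf z'$. After zero rows are deleted from the second, the two matrices of inner products are

$$\mathbf Z=\begin{bmatrix}\boldsymbol\Lambda&c\,\mathbf h\\\mathbf 0&\mathbf f\end{bmatrix},\qquad\mathbf Z'=\begin{bmatrix}\boldsymbol\Lambda\\\mathbf h^\top\end{bmatrix}.$$

With $\mathbf J=\mathrm{diag}(\mathbf I_{b-1},c)$, direct multiplication gives

$$\mathbf I_b-\mathbf Z^\top\mathbf Z=\mathbf J\mathbf R\mathbf J,\qquad\mathbf R=\mathbf I_b-\mathbf Z'\mathbf Z'^\top\succeq0.$$

The matrix $\mathbf J\mathbf R\mathbf J$ has the same eigenvalues as $\mathbf R^{1/2}\mathbf J^2\mathbf R^{1/2}\preceq\mathbf R$. Hence $1-s_j^2\le1-s_j'^2$ for $j=1,\dots,b$. ∎

### C. Proof of Theorem 1

Put $\mathbf Y_t=(\mathbf I+\mathbf B_t^\top\mathbf B_t/(k\Delta))^{-1}$. The Woodbury formula gives

$$\mathbf C^\Delta_{tt}=\mathbf Y_t+\mathbf Y_t\Big((\sigma^2+T)\mathbf I-\sum_s\mathbf Y_s\Big)^{-1}\mathbf Y_t.$$

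As $\Delta\downarrow0$, we have $\mathbf Y_t\to\mathbf I-\mathbf P_t$, and so

$$\operatorname{tr}\mathbf C^0_{tt}=\operatorname{tr}(\mathbf I-\mathbf P_t)+\operatorname{tr}\big[(\mathbf I-\mathbf P_t)(\sigma^2\mathbf I+\mathbf S)^{-1}\big]. \tag{11}$$

Summing over $t$ proves (6). For Gaussian inputs, the $\mathbf P_t$ are independent uniform projections of rank $\min\{n_t,k\}$.

*(a)* Let $\mathbf S'$ be the sum of the projections of the other $T-2$ tasks. Define

$$F(\mathbf M)=\mathbb E\operatorname{tr}(\sigma^2\mathbf I+\mathbf M+\mathbf S')^{-1},\qquad\mathbf M\succeq0.$$

This function is strictly convex. It is also invariant under orthogonal conjugation, because the law of $\mathbf S'$ is. Hence it is a symmetric strictly convex function of the spectrum of $\mathbf M$.

Lemma 3, with $a=n_t$ and $b=n_s$, gives $F(\mathbf M)\ge F(\mathbf M')$ almost surely. The spectra differ with positive probability, since

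$$\mathbb E\operatorname{tr}\mathbf M^2-\mathbb E\operatorname{tr}\mathbf M'^2=\frac2k\big(ab-(a+1)(b-1)\big)>0.$$

Thus $\mathbb EF(\mathbf M)>\mathbb EF(\mathbf M')$. The move preserves $\operatorname{tr}\mathbf S$, so (6) proves the claim.

*(b)* If some $n_t>k$, then some $n_s<k$. Moving a sample from $t$ to $s$ enlarges $\mathbf S$ and strictly decreases (6). So a minimizer has all $n_t\le k$, and by (a) it has at most one entry strictly between $0$ and $k$. If all $n_t\le k$ and two entries differ by at least two, then reversing the move in (a) strictly increases the error. This identifies the maximizer.

*(c)* Formula (6) holds for any design, and $\operatorname{tr}\mathbf S\le N$. By Jensen's inequality, $\operatorname{tr}(\sigma^2\mathbf I+\mathbf S)^{-1}\ge k/(\sigma^2+N/k)$. Both bounds are equalities when $\mathbf S=m\mathbf I$, as is the case for the best allocation. ∎

### D. Proof of Lemma 2

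*1) The fixed point.* We use the standard argument for monotone scalable maps [14]. In terms of $z_t=\Delta+E_t$, the equations (7) read $\mathbf z=\Phi_{\boldsymbol\delta}(\mathbf z)$, where

$$\Phi_{\boldsymbol\delta}(\mathbf z)_t=\Delta+\big[(\mathbf L^{-1}+\operatorname{diag}(\delta_s/z_s))^{-1}\big]_{tt}.$$

A fixed point exists in $\prod_t[\Delta,\Delta+L_{tt}]$ by Brouwer's theorem. The map is nondecreasing in $\mathbf z$ and nonincreasing in $\boldsymbol\delta$. For $c>1$, it satisfies $\Phi(c\mathbf z)\le\Delta+c(\Phi(\mathbf z)-\Delta)<c\Phi(\mathbf z)$ in every coordinate.

Let $\mathbf z$ and $\mathbf z'$ be fixed points for $\boldsymbol\delta\le\boldsymbol\delta'$. If $c=\max_tz'_t/z_t>1$, then $\mathbf z'\le\Phi_{\boldsymbol\delta}(c\mathbf z)<c\mathbf z$, a contradiction. So $\mathbf z'\le\mathbf z$, and the case $\boldsymbol\delta=\boldsymbol\delta'$ gives uniqueness. If $\boldsymbol\delta\ne\boldsymbol\delta'$, then $\boldsymbol\chi'\ge\boldsymbol\chi$ and $\boldsymbol\chi'\neq\boldsymbol\chi$, so $\sum_tE_t'<\sum_tE_t$.

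*2) Convergence.* We use the leave–one–out method [15]. Write $\mathbf C=\mathbf C^\Delta$ and $\bar C_{st}=k^{-1}\operatorname{tr}\mathbf C_{st}$. Let $\mathbf C'$ be the matrix obtained by omitting one row $\mathbf b^\top$ of $\mathbf B_t$.

We have $0\preceq\mathbf C\preceq\mathbf C'\preceq\mathbf K$, and $\mathbf C'-\mathbf C$ has rank one. Their block traces therefore differ by at most $\|\mathbf L\|$. Given $\mathbf C'$, the variable $\mathbf b^\top\mathbf C'_{st}\mathbf b/k$ has mean $k^{-1}\operatorname{tr}\mathbf C'_{st}$ and variance at most $2\|\mathbf L\|^2/k$. The Sherman–Morrison formula now gives

$$\frac{\mathbf b^\top\mathbf C_{st}\mathbf b}{k\Delta}=\frac{\mathbf b^\top\mathbf C'_{st}\mathbf b/k}{\Delta+\mathbf b^\top\mathbf C'_{tt}\mathbf b/k}=\frac{\bar C_{st}}{\Delta+\bar C_{tt}}+O_{L^2}(k^{-1/2}).$$

Taking normalized block traces in $\mathbf C(\mathbf K^{-1}+\mathbf B^\top\mathbf B/(k\Delta))=\mathbf I$, we obtain

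$$\bar{\mathbf C}\Big(\mathbf L^{-1}+\operatorname{diag}\frac{\delta_t}{\Delta+\bar C_{tt}}\Big)=\mathbf I+o_P(1).$$

The left side is continuous on the compact set $0\preceq\bar{\mathbf C}\preceq\mathbf L$, and it equals $\mathbf I$ at exactly one point. This proves the convergence. The rank–one bound also gives

$$|E_t(\boldsymbol\delta)-E_t(\boldsymbol\delta')|\le\|\mathbf L\|\,\|\boldsymbol\delta-\boldsymbol\delta'\|_1 \tag{12}$$

for every $\Delta>0$, which completes (a).

*3) Vanishing noise.* Let $\mathbf G=\mathbf K^{1/2}\mathbf B^\top\mathbf B\mathbf K^{1/2}/k$. Then $\mathbf C^\Delta=\mathbf K^{1/2}(\mathbf I+\mathbf G/\Delta)^{-1}\mathbf K^{1/2}\succeq\mathbf C^0$. The matrix $\mathbf G$ has the rank of $\mathbf B$, and its ordered eigenvalues are at least $\lambda_{\min}(\mathbf L)$ times those of $\mathbf B^\top\mathbf B/k$. Therefore

$$\frac1k\operatorname{tr}(\mathbf C^\Delta-\mathbf C^0)\le\frac{\|\mathbf L\|}k\sum_\lambda\frac\Delta{\Delta+\lambda_{\min}(\mathbf L)\lambda},$$

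where $\lambda$ runs over the *nonzero* eigenvalues of the matrices $\mathbf B_t^\top\mathbf B_t/k$.

Tasks with $\delta_t=0$ contribute $o(1)$. For the others, the Marchenko–Pastur theorem [15] states that the nonzero eigenvalues have an absolutely continuous limiting distribution. The bound thus vanishes as $k\to\infty$ and then $\Delta\downarrow0$. This proves (b).

*4) Classification.* For fixed $\gamma_1>0$ and $\gamma_2\ge0$, the linear map $\mathbf y\mapsto\widehat{\mathbf w}$ has norm at most $(k\gamma_1)^{-1/2}$. Changing $\mathbf y$ by $o_P(\sqrt k)$ therefore changes $\widehat{\mathbf w}$ by $o_P(1)$.

Condition on the hidden vectors. Put $\mathbf s_t=\mathbf B_t\boldsymbol\theta_t/\|\boldsymbol\theta_t\|$ and $\mathbf G_t=\mathbf B_t-\mathbf s_t\boldsymbol\theta_t^\top/\|\boldsymbol\theta_t\|$. The matrix $\mathbf G_t$ is independent of $(\mathbf s_t,\mathbf y_t)$, and its law is invariant under left rotations. The estimator depends only on the statistics $\mathbf B_t^\top\mathbf B_t$ and $\mathbf B_t^\top\mathbf y_t$. Its law is therefore unchanged if $\mathbf y_t$ is replaced by $\mathbf O_t\mathbf y_t$, where $\mathbf O_t$ is orthogonal, fixes $\mathbf s_t$, and is chosen without using the matrices $\mathbf G_s$.

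Let $\mathbf y'_t=\sqrt\nu\,\mathbf s_t+\sqrt{1-\nu}\,\mathbf z_t$, with fresh standard Gaussian $\mathbf z_t$. When $\delta_t>0$, the Gram matrices of $(\mathbf s_t,\mathbf y_t)$ and $(\mathbf s_t,\mathbf y'_t)$, divided by $n_t$, have the same limit by the law of large numbers. Choosing $\mathbf O_t$ to align the components orthogonal to $\mathbf s_t$ gives $\|\mathbf O_t\mathbf y_t-\mathbf y'_t\|=o_P(\sqrt k)$. When $\delta_t=0$, this holds with $\mathbf O_t=\mathbf I$.

Next, replace each $\mathbf v_t$ by a $\mathcal N(\mathbf 0,\mathbf I/p)$ vector with the same direction, which changes it by $o_P(1)$. Up to negligible errors, we obtain the Gaussian model

$$\mathbf y=\mathbf B\boldsymbol\beta+\sqrt{1-\nu}\,\mathbf z,\qquad\boldsymbol\beta=\sqrt{2\rho/\pi}\,\boldsymbol\theta\sim\mathcal N\big(\mathbf 0,\nu(1-\rho)\mathbf K/k\big).$$

Here (3) produces the posterior mean $\mathbf w^\star$, and the posterior covariance is $\nu(1-\rho)\mathbf C^\Delta/k$, of norm $O(1/k)$. Hence, for every data–dependent unit vector $\mathbf u$,

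$$\mathbf u^\top\boldsymbol\beta_t=\mathbf u^\top\mathbf w_t^\star+o_P(1).$$

Also $\|\boldsymbol\beta_t\|^2\to\nu$ and $\|\boldsymbol\beta_t-\mathbf w^\star_t\|^2\to\nu(1-\rho)E_t$. It follows that $\|\mathbf w^\star_t\|^2\to\nu(1-(1-\rho)E_t)$, which is positive by (9).

The largest limiting cosine with $\boldsymbol\theta_t$ is thus $\sqrt{1-(1-\rho)E_t}$, and $\mathbf w_t^\star$ attains it. The cosine with $\boldsymbol\xi_t$ is smaller by the factor $\sqrt{k/p}=\sqrt{\pi\nu/2}$. The classification error is the corresponding angle divided by $\pi$, which proves (c). ∎

### E. Proof of Corollary 1

The errors under $(k,0,\dots,0)$ follow from (11) with $\mathbf S=\mathbf I$.

For equal shares, take $x_t=1/(T\zeta)$. The equation for $\zeta$ is equivalent to $x_t(1+gq_t)=1/T$. Then (9) gives $\delta_t=1/T+O(\Delta)$ and $E_t=q_t/(Tx_t)=\zeta-1/T$. Letting $\Delta\downarrow0$, and using (12) and Lemma 2(b), proves the stated limit.

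Part (a) follows from $\zeta\sim\sqrt{1-1/T}/\sigma$. For (b), the inequality $\zeta>1+\rho+1/T$ is equivalent to

$$\frac{1+2\rho-2\rho^2}T+\frac{1-\rho}{T^2}<\rho^3.$$

The left side is below $2/T$ and decreases with $T$. At $T=2$, the inequality becomes $(1+\rho)(\rho^2-3/4)>0$. ∎

### F. Proof of Theorem 2

Put $\tau=\sigma^2+T$, $Q=\sum_tq_t$ and $W=\sum_t(1/q_t-1)$, so that $g=1/(\tau-Q)$. Since $D\ge\Delta W$, the budget diverges as any $q_t\to0$, and a minimizer exists. The error constraint is active there, since otherwise $\boldsymbol\delta$ could be scaled down. By (9), the problem is to minimize

$$D=T-1-e+\tau g+\Delta W\quad\text{subject to}\quad Q+g\sum_tq_t^2=e. \tag{13}$$

*1) Shape.* Suppose that three coordinates satisfy $q_1<q_2\le q_3<1$. Subtract a small positive constant from the cubic $\prod_{i=1}^3(\lambda-q_i)$. Its local maximum is positive and its local minimum is nonpositive, so the new cubic still has three roots in $(0,1)$.

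The new roots have the same sum and the same sum of squares, but a larger product. Hence $g$ and the error are unchanged, while

$$\sum_{i=1}^3\frac1{q_i}=\frac{q_1q_2+q_1q_3+q_2q_3}{q_1q_2q_3}$$

decreases. This contradicts optimality. So all positive $x_t$ are equal, except possibly for one smaller value.

The $\delta_t$ are ordered like the $x_t$. Indeed, $g(x_s+x_t)<1$ and

$$\delta_s-\delta_t=(x_s-x_t)\Big(1+g(1-x_s-x_t)+\frac\Delta{q_sq_t}\Big).$$

This proves (a).

*2) Threshold.* Let bars denote values at the symmetric point. For a feasible point of (13), put $h=\bar Q-Q$ and $v=\sum_t(q_t-Q/T)^2$. The function $Q+Q^2/(T(\tau-Q))$ is increasing and equals $e-gv$. Hence $h>0$ at every nonsymmetric feasible point.

The constraint gives $v=(e-Q)(\tau-Q)-Q^2/T$. Using $\tau-\bar Q=\bar q/u$ and $e-\bar Q=T\bar qu$, we find

$$v=\beta h+(1-1/T)h^2,\qquad\beta=\frac{\bar q(1+2u+Tu^2)}u.$$

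We also have the identities

$$W-\bar W=\frac{T^2h}{Q\bar Q}+\frac{T^2}{Q^2}\sum_t\frac{(q_t-Q/T)^2}{q_t},\qquad\tau(\bar g-g)=(1+Tu)\,g\,h.$$

Both quantities are positive. By (13), the symmetric point is optimal exactly when $\Delta\ge\Delta_c$, and is the unique optimum when $\Delta>\Delta_c$, where

$$\Delta_c=\sup\frac{\tau(\bar g-g)}{W-\bar W}. \tag{14}$$

The supremum runs over the nonsymmetric feasible points, a set that does not depend on $\Delta$.

Since $q_t\le1$ and $Q\le\bar Q$,

$$W-\bar W\ge\frac{h+v}{\bar q^2}\ge\frac{h(\bar q+\beta)}{\bar q^2}.$$

Together with $g\le u/\bar q$, this bounds the ratio in (14) by $\Delta_1$. Feasible points exist for all small $h>0$, and they approach the symmetric point as $h\to0$. Along them, $W-\bar W\sim h(\bar q+\beta)/\bar q^3$, so the ratio tends to $\bar q\Delta_1$. This proves (b).

*3) Number of sampled tasks.* Take optima for $\Delta<\Delta'$, and mark the second with primes. By optimality,

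$$\tau g+\Delta W\le\tau g'+\Delta W',\qquad\tau g'+\Delta'W'\le\tau g+\Delta'W.$$

These inequalities give $W'\le W$, then $g\le g'$, and hence $X'\le X$.

The constraint in (13) can be rewritten as

$$\frac{\sum_tx_t^2}{X^2}=R(X):=1+\frac{A_1}X-\frac{A_0}{X^2},$$

where $A_1=e-T+\sigma^2+2$ and $A_0=T-(e-T)\sigma^2>0$. Since $R(X)\le1$, we have $A_1X\le A_0$. The derivative $(2A_0-A_1z)/z^3$ of $R$ is then positive for $0<z\le X$, so $R(X')\le R(X)$.

Finally, a vector $\mathbf x$ of the shape in step 1 with $M$ positive entries satisfies $M-1<X^2/\sum_tx_t^2\le M$. Thus $M=\lceil1/R(X)\rceil$, which proves (c).

*4) Cost of symmetry.* By (9), $D=X+g(X-\sum_tx_t^2)+\Delta W$. At the symmetric point this equals $\psi(\bar X)+\Delta\bar W$, where

$$\psi(z)=z+\frac{z(1-z/T)}{\sigma^2+z}.$$

On $[0,T]$, we have $\psi'\ge1-1/T>0$. Step 2 gives $\bar X\le X$ and $\bar W\le W$. Using also $X^2\ge\sum_tx_t^2$ and $gX<1$, we obtain

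$$\bar D-D\le g\Big(\sum_tx_t^2-\frac{X^2}T\Big)\le\Big(1-\frac1T\Big)\max_tx_t.$$

Since $\max_tx_t\le\min\{1,D\}$, part (d) follows. ∎

### G. Proof of Theorem 3

The target fixes $X$, and (9) gives

$$D=X+\sum_tx_tf(x_t),\qquad f(x)=g(1-x)+\frac\Delta{1-x}.$$

If $\Delta\ge g$, then $f$ is increasing. Hence $D\ge X(1+f(0))=D_{\rm sym}$, and equal shares approach this value.

Now let $\Delta<g$. The strictly convex function $f$ attains its minimum $2\sqrt{g\Delta}$ only at $x^\star=X/m$. This gives the lower bound, which is attained exactly when $m$ is an integer. Sampling $j=\lceil m\rceil$ tasks equally costs $X(1+f(X/j))$. This is below $D_{\rm sym}$, because $f$ decreases on $[0,x^\star]$.

For each $T\ge j$, a minimizer over $T$ tasks exists. Let it sample $M$ tasks. The perturbation in step 1 of Appendix F preserves $X$ and $\sum_tx_t^2$, so the minimizer has the shape found there.

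If $M>j$, then every positive $x_t$ is below $X/j\le x^\star$. Hence $f(x_t)>f(X/j)$ for all sampled tasks, which contradicts optimality.

If $M<i=\lfloor m\rfloor$, then $\sum_tx_t^2/X\ge X/M>X/i\ge x^\star$. By Jensen's inequality,

$$\sum_tx_tf(x_t)\ge Xf\Big(\sum_tx_t^2/X\Big)>Xf(X/i),$$

which again contradicts optimality.

Hence $i\le M\le j$. In particular, the minimum is the same for all $T\ge j$, so the infimum is attained. ∎

### H. Proof of Theorem 4

For every $k$, the right side is attained by an allocation with entries in $\{0,k\}$. It remains to prove the lower bound. We may assume $n_t\le k$, and pass to a subsequence of minimizers along which $\mathbf n/k\to\boldsymbol\delta$.

Fix $\Delta>0$ and let $\boldsymbol\chi$ solve (7). Following the idea in [12], expand

$$Z(\boldsymbol\chi)=\det(\mathbf I+\mathbf L\operatorname{diag}\boldsymbol\chi)=\sum_{\mathcal A}\det\mathbf L_{\mathcal A\mathcal A}\prod_{s\in\mathcal A}\chi_s,$$

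and draw $\mathcal A$ with probability proportional to its term. Differentiating the determinant gives $\partial_t\log Z=E_t$. Adding $t\notin\mathcal A$ to $\mathcal A$ multiplies the principal minor by $L_{t|\mathcal A}$. Differentiating the sum therefore gives

$$\mathbb E\,L_{t|\mathcal A}=E_t,\qquad\mathbb P(t\in\mathcal A)=\chi_tE_t\le\delta_t.$$

Consequently,

$$\sum_t(\omega_tE_t+c_t\delta_t)\ge\mathbb E\Big[\sum_t\omega_tL_{t|\mathcal A}+\sum_{t\in\mathcal A}c_t\Big],$$

and this expectation is at least the minimum over $\mathcal A$. Letting $\Delta\downarrow0$ and applying Lemma 2(b) completes the proof. ∎
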